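# Minimax Distributional Regression in Wasserstein Distance of Every Finite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic forecasters and conditional generative models must learn how the whole law of a response varies with a covariate. When that law may have atoms and gaps, the best achievable Wasserstein error has been known only for order $p=1$. We determine it, up to logarithms, for every $p\in[1,\infty)$, with $d$ covariates and a bounded response in $\mathbb R^q$. If the conditional law is $\beta$-Hölder in $W_p$, the minimax rate is $n^{-1/D}$ with $D=\max\{q,2p\}+d/\beta$, and pooling nearby responses attains it. If it is $\beta$-Hölder in $W_\infty$, as it is for any generator that is $\beta$-Hölder in the covariate, then
$$D=\max\{2p,\ q+d/\beta,\ 2\min(p,q)+d/\beta\}.$$
In the second case nearest neighbors lose a polynomial factor exactly when $q<p$. We recover the optimal rate with a polynomial-time estimator that compares neighborhoods of many sizes through oblivious routing. The matching lower bound hides a transfer of mass along a fractal curve.

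## 1 Introduction

A rainfall forecast, a learned simulator and a conditional generative model all return a distribution for each input. The target distributions are often irregular. They can have point masses, separated modes, or supports of low dimension. Wasserstein distances remain meaningful for such targets, and the distance of order two is a standard measure of error in generative modeling.

We study *distributional regression*: estimating the law $\mu_x$ of $Y$ given $X=x$ from $n$ independent pairs. Dombry, Modeste and Pic (2024) proved that local averaging is consistent in $W_p$ for every $p$. They found the minimax rate for $p=1$ and a scalar response, assuming that $x\mapsto\mu_x$ is Hölder in the same distance. Later work covers multivariate responses in $W_1$. To our knowledge, the rate for $p>1$ has remained open.

Two features make $p>1$ different. First, $W_p$ is no longer a norm of the difference of two measures. Moving all the mass a distance $\epsilon$ costs $\epsilon$, while moving mass $\epsilon$ across a unit gap costs $\epsilon^{1/p}$. Second, the usual reduction to binary responses fails. If $p\beta>1$, a Bernoulli family that is $\beta$-Hölder in $W_p$ is constant.

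### 1.1 Our approach: flows between neighborhoods

A wide neighborhood of $x$ supplies many responses, each displaced far from a draw of $\mu_x$. A narrow one supplies few responses with small displacements. We use all dyadic neighborhoods together. The response distributions of two consecutive neighborhoods differ by a flow along short edges of a graph. That flow is not identifiable. Oblivious routing replaces it by one that has the same effect, nearly respects the same capacities, and can be estimated edge by edge with sample means. A linear program then assembles the estimated flows into one distribution.

### 1.2 Motivating example: a response with two regimes

Let $X$ be uniform on $[0,1]^2$. Let $Y=0$ with probability $\pi$, and otherwise let $Y=g(X)\in[1/2,1]$, with $g$ Lipschitz. Pooling $k$ neighbors misplaces the upper regime by about $(k/n)^{1/2}$. It also misjudges $\pi$ by about $k^{-1/2}$, which costs $k^{-1/4}$ in $W_2$. The best $k$ gives error $n^{-1/6}$.

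Estimating $\pi$ globally and $g$ locally gives $n^{-1/4}$. In general the regimes are unknown, occur at every scale, and may be joined by thin bridges through which mass leaks. Our estimator attains $n^{-1/4}$, up to logarithms, for every bounded scalar generator that is Lipschitz in two covariates.

### 1.3 Contributions

Write $\mathcal H_s$ for the models whose conditional law is $\beta$-Hölder in $W_s$. Up to logarithms, the minimax $W_p$ risk is $n^{-1/D}$, with $D$ as follows.

| Class | $q<p$ | $p\le q\le 2p$ | $q>2p$ |
|---|---|---|---|
| $\mathcal H_p$ | $2p+d/\beta$ | $2p+d/\beta$ | $q+d/\beta$ |
| $\mathcal H_\infty$ | $\max\{2p,\ 2q+d/\beta\}$ | $2p+d/\beta$ | $q+d/\beta$ |

The table rests on three contributions.

1. **A bound for displaced samples (Sec. 3).** We show how to combine samples of different sizes and displacements (Prop. 1). The result is stated without reference to regression.
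2. **Optimal estimators (Secs. 4.1 and 4.2).** Local pooling attains five of the six entries. The flow estimator attains the sixth, comes with a computable error radius, and can be made adaptive to $\beta$.
3. **Matching lower bounds (Secs. 4.1 and 4.3).** In particular, strengthening the assumption from $W_p$ to $W_\infty$ does not improve the exponent when $q\ge p$.

### 1.4 Related work

**Distributional regression.** The closest work is Dombry, Modeste and Pic (2024), who obtain $n^{-\beta/(2\beta+d)}$ for $p=q=1$. They allow unbounded responses under an integrability condition, whereas ours are bounded. For multivariate responses in $W_1$, Bénézet, Cheng and Jaimungal (2025) analyze local pooling, and Park, Moon and Kim (2026) give minimax rates. Our exponents at $p=1$ are therefore not new. Tang and Yang (2025) treat smooth densities on manifolds under integral probability metrics, and Kunkel, Trabs and Gneiting (2026) treat scoring rules.

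**Estimation without covariates.** Fournier and Guillin (2015) bound the error of the empirical measure, and Singh and Póczos (2018) study its minimax optimality. Niles-Weed and Berthet (2022) show that regions of low density change the rate when $p>1$. Our Lemma 3 is a discrete, multiscale relative of Peyre's (2018) comparison between $W_2$ and a weighted negative Sobolev norm.

**Routing and fractal curves.** Lemma 1 is the known equivalence between low-stretch and low-congestion trees (Räcke, 2008; Andersen and Feige, 2009), in the form we need. Telescoping across levels is familiar from multilevel Monte Carlo (Giles, 2008). The curve in our lower bound is a finite version of Whitney's (1935) arc, along which a function increases although its gradient vanishes.

### 1.5 Organization

Sec. 2 gives the model. Sec. 3 develops the flow estimator in a generic setting, and Sec. 4 states the minimax rates. The appendices contain the proofs.

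## 2 Setup and assumptions

### 2.1 Problem setup

We observe i.i.d. pairs $(X_i,Y_i)_{i\le n}$ in $[0,1]^d\times[0,1]^q$. The covariate has an arbitrary law $P$, and $Y$ given $X=x$ has law $\mu_x$. For $p\in[1,\infty)$ and a class $\mathcal H$ of models, the minimax risk is
$$\mathcal R_n(\mathcal H)=\inf_{\hat\mu}\ \sup_{\mathcal H}\ \mathbb E\int W_p(\hat\mu_x,\mu_x)\,P(dx).$$
Throughout, $|\cdot|$ is the maximum norm and $n$ is sufficiently large. Constants hidden in $\lesssim$ and $\asymp$ depend only on $p,q,d,\beta$.

### 2.2 Optimal transport: distance and duality

For $s\in[1,\infty]$, $W_s(\mu,\nu)$ is the smallest $L^s$ norm of $|U-Z|$ over couplings $U\sim\mu$, $Z\sim\nu$. It increases with $s$, and its balls are closed under mixtures. On the line it is the $L^s(0,1)$ distance between quantile functions.

We use Kantorovich duality in the following form (Villani, 2009, Thm. 5.10). For $\mu,\nu$ on $[0,1]^q$ there are continuous functions $f,\psi$ with
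$$f(y)-\psi(z)\le|y-z|^p\quad\text{for all }y,z,\tag{1}$$
and equality holds almost surely under a $W_p$-optimal coupling.

### 2.3 Smoothness model and assumptions

Fix $\beta\in(0,1]$.

**Assumption 1 (Hölder conditional law).** A model belongs to $\mathcal H_s$ if $W_s(\mu_x,\mu_{x'})\le|x-x'|^\beta$ for all $x,x'$.

We consider $s=p$ and $s=\infty$, and note that $\mathcal H_\infty\subset\mathcal H_p$. Neither $P$ nor $\mu_x$ needs a density.

**Example 1 (Conditional generators).** Let $Y=G(X,\xi)$, with $\xi$ independent of $X$. If $|G(x,\xi)-G(x',\xi)|\le|x-x'|^\beta$ for every $\xi$, the model is in $\mathcal H_\infty$. If this holds in $L^p$ over $\xi$, the model is in $\mathcal H_p$. The dependence on $\xi$ is unrestricted.

## 3 Estimating a distribution from displaced samples

Let $t_j=2^{-j}$. We wish to estimate a distribution $\mu$ on $[0,1]^q$, but can sample only from distributions $\mu_0,\dots,\mu_J$ on $[0,1]^q$ satisfying
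$$W_\infty(\mu_j,\mu)\le t_j.$$
For each $j$ we have a pilot empirical measure $\tilde\mu_j$ and a main empirical measure $\hat\mu_j$. We also have tolerances
$$0<\delta_0\le\dots\le\delta_J\le t_J^q,$$
where $\delta_j$ is roughly the inverse square root of the $j$th sample size.

### 3.1 Prior rates: one sample at a time

Let $r=\max\{q,2p\}$. By Fournier and Guillin (2015, Thm. 1), the empirical measure $\hat\nu$ of $k$ draws from any $\nu$ on $[0,1]^q$ satisfies
$$\mathbb E\,W_p(\hat\nu,\nu)\lesssim k^{-1/r},\tag{2}$$
with an extra factor $\log^{1/p}(1+k)$ if $q=2p$. For $q<p$, using sample $j$ alone thus gives error about $t_j+\delta_j^{1/p}$. The second term comes from mass misplaced across wide gaps. The larger samples can measure that mass more accurately.

### 3.2 Making a flow identifiable

A *flow* on a finite oriented graph is a real function $F$ on its edges. Let $\partial F(v)$ be the inflow at vertex $v$ minus the outflow.

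**Lemma 1 (Linear routing).** Consider a graph with $N\ge2$ vertices and edge capacities $m_e>0$. There is a matrix $R$, indexed by edges and vertices and with entries in $[-1,1]$, such that $\partial R\,\partial=\partial$ and
$$|F(e)|\le m_e\ \text{ for all }e\quad\Longrightarrow\quad|(R\,\partial F)(e)|\le\Lambda m_e\ \text{ for all }e.$$
Here $\Lambda=O(\log^3N)$, with an absolute constant.

The new flow $R\,\partial F$ depends on $F$ only through its net effect $\partial F$. The implication is equivalent to $\sum_{e'}|(R\partial)_{ee'}|\,m_{e'}\le\Lambda m_e$ for all $e$, so a linear program finds $R$.

### 3.3 The flow estimator and its error

**Step 1: Build the graphs from the pilot sample.** Partition $[0,1]^q$ into dyadic cubes of side $t_j$. Call such a cube $Q$ *dense* if $m(Q):=\tilde\mu_j(Q)\ge\delta_j^2$, and let $V_j$ be the set of dense cubes. Then $V_0$ consists of the root $[0,1]^q$.

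For $1\le j\le J$, let $G_j$ have vertices $V_{j-1}\cup V_j$. It has an edge from $Q\in V_{j-1}$ to $Q'\in V_j$ whenever $\operatorname{dist}(Q,Q')\le3t_j$, with capacity $m_e=\min\{m(Q),m(Q')\}$. Its degrees are bounded in terms of $q$. Let $R_j$ be given by Lemma 1, with a common $\Lambda$ satisfying $1\le\Lambda\lesssim(J+1)^3$.

**Step 2: Estimate the flows from the main sample.** Let $\hat\sigma_j$ equal $\hat\mu_j(Q)$ on $V_j$ and $-\hat\mu_{j-1}(Q)$ on $V_{j-1}$. Set $\hat F_j=R_j\hat\sigma_j$.

**Step 3: Assemble a distribution.** Find flows $F_j$ on $G_j$ such that
$$|F_j(e)|\le2\Lambda m_e,\qquad|F_j(e)-\hat F_j(e)|\le10\,\delta_j,\qquad\nu:=\mathbf 1_{\rm root}+\sum_{j=1}^J\partial F_j\ge0.\tag{3}$$
The vector $\nu$ sums to one. Output the distribution that puts mass $\nu(Q)$ at the center $z_Q$ of each cube, also denoted $\nu$. If (3) is infeasible, output any fixed distribution.

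The guarantee is deterministic, given two accuracy conditions.

- **(A)** Every $Q\in V_j$ has $m(Q)/2\le\mu_j(Q)\le2m(Q)$. Every other dyadic cube of side $t_j$ has $\mu_j(Q)\le2\delta_j^2$.
- **(B)** Every entry of $R_j(\hat\sigma_j-\sigma_j)$ is at most $2\delta_j$ in absolute value. Here $\sigma_j$ is defined as $\hat\sigma_j$ is, but from $\mu_j$ and $\mu_{j-1}$.

**Proposition 1 (Error of the flow estimator).** Under (A) and (B), the program (3) is feasible, and every solution satisfies
$$W_p(\nu,\mu)\le C_{p,q}\,\Lambda\,\varepsilon,\qquad\varepsilon:=t_J+\sum_{j=1}^J\big(t_j^{\,p-q}\delta_j\big)^{1/p}.$$

Level $j$ has at most about $t_j^{-q}$ edges. Each carries an error of about $\delta_j$, at cost $t_j^p$ per unit mass. Thus the noise of a small sample is charged only over short distances. The estimator itself does not depend on $p$. We prove Prop. 1 in App. A.

## 4 Minimax rates for distributional regression

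### 4.1 Local pooling and smoothness in $W_p$

The local pooling estimator is the empirical measure of $\{Y_i:|X_i-x|\le h\}$, and is arbitrary if this set is empty.

**Theorem 1 (Minimax rate over $\mathcal H_p$).** For all $p\in[1,\infty)$, $q,d\ge1$ and $\beta\in(0,1]$,
$$\mathcal R_n(\mathcal H_p)\asymp n^{-1/(\max\{q,2p\}+d/\beta)},$$
except that the upper bound has an extra factor $\log^{1/p}n$ when $q=2p$. Local pooling attains the upper bound.

The new part is the lower bound for $p>1$. We join two atoms by a bridge whose mass is comparable to the mass being transferred. The bridge lets the atom weights vary in a Hölder manner, yet is too light to make the transfer cheap.

### 4.2 The flow estimator and smoothness in $W_\infty$

Split the data into a pilot half and a main half. Given $x$, let $B_j=\{x':|x'-x|\le t_j^{1/\beta}\}$, and let $k_j$ count the pilot covariates in $B_j$. For a large constant $C_0$, set
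$$\delta_j^2=\frac{C_0\log n}{k_j+1},\qquad J=\max\{j:\delta_j\le t_j^q\}.$$
Let $\tilde\mu_j$ and $\hat\mu_j$ be the empirical measures of the responses with covariates in $B_j$, one from each half. Let $\hat\mu_x$ be the output of Sec. 3.3. Since $2^{Jq}\le\sqrt n$, all the linear programs have size polynomial in $n$.

**Theorem 2 (Error radius and rate).** Let the model be in $\mathcal H_\infty$. For $P$-almost every $x$, with probability at least $1-1/n$,
$$W_p(\hat\mu_x,\mu_x)\le\rho(x):=C'_{p,q}\log^3n\,\sum_{j\ge1}\min\big\{t_j,\ (t_j^{\,p-q}\delta_j)^{1/p}\big\}.$$
Both $\mathbb E\int\rho\,dP$ and the risk of $\hat\mu$ are $\lesssim n^{-1/\max\{2p,\ 2q+d/\beta\}}\log^5n$.

When $d/\beta\le2(p-q)$, the exponent is $1/(2p)$, the same as with no covariates at all. Because $\rho(x)$ is computable, it can also be used to select $\beta$.

**Corollary 1 (Unknown smoothness).** The risk bound of Thm. 2 is attained by an estimator that does not know $\beta$.

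### 4.3 Optimality

**Theorem 3 (Minimax rate over $\mathcal H_\infty$).** Let $D=\max\{2p,\ q+d/\beta,\ 2\min(p,q)+d/\beta\}$. Then
$$\frac{n^{-1/D}}{\log n}\lesssim\mathcal R_n(\mathcal H_\infty)\lesssim n^{-1/D}\log^5n.$$
Both logarithmic factors can be removed if $q>p$ and $q\ne2p$. The same bounds hold over the generators of Example 1 that are Hölder for every $\xi$.

The term $2\min(p,q)$ has a geometric source. Spread mass along a long curve between two atoms, and slide it slightly. Every particle moves very little, and only the two atom weights change. The curve should be long but should offer no shortcuts under the cost $|y-y'|^p$. Our curve has dimension $\min(p,q)$.

**Proposition 2 (Nearest neighbors).** For every deterministic $k\le n$, the empirical measure of the responses at the $k$ nearest covariates has worst-case risk $\gtrsim n^{-1/(2p+d/\beta)}$ over $\mathcal H_\infty$.

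Nearest neighbors are therefore polynomially suboptimal when $q<p$. This includes scalar responses under $W_2$. We prove the upper bounds in App. B and the lower bounds in App. C.

## 5 Discussion

We found the minimax exponent of distributional regression for every finite Wasserstein order, under two smoothness assumptions. The assumptions give the same exponent when $q\ge p$. When $q<p$, the stronger one allows a faster rate, which we obtain by combining neighborhoods of many sizes.

Three questions remain. We have not found the exact logarithmic factors. For $p<s<\infty$, the inclusions $\mathcal H_\infty\subset\mathcal H_s\subset\mathcal H_p$ give the exponent when $q\ge p$, but not when $q<p$. Finally, smoothness $\beta>1$ needs a different model, since Assumption 1 would force a constant conditional law.

## References

- R. Andersen and U. Feige (2009). Interchanging distance and capacity in probabilistic mappings. arXiv preprint.
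- C. Bénézet, Z. Cheng and S. Jaimungal (2025). Learning conditional distributions on continuous spaces. *JMLR*.
- A. Butz (1971). Alternative algorithm for Hilbert's space-filling curve. *IEEE Trans. Comput.*
- C. Dombry, T. Modeste and R. Pic (2024). Stone's theorem for distributional regression in Wasserstein distance. *J. Nonparametr. Stat.*
- M. Elkin, Y. Emek, D. Spielman and S.-H. Teng (2008). Lower-stretch spanning trees. *SIAM J. Comput.*
- N. Fournier and A. Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*.
- M. Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- L. Kunkel, M. Trabs and T. Gneiting (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.
- O. Lepski (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
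- J. Niles-Weed and Q. Berthet (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*
- S. Park, K.-S. Moon and H. Kim (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.
- R. Peyre (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*.
- H. Räcke (2008). Optimal hierarchical decompositions for congestion minimization in networks. *STOC*.
- S. Singh and B. Póczos (2018). Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.
- R. Tang and Y. Yang (2025). Minimax optimal rates for regression on manifolds and distributions. arXiv preprint.
- C. Villani (2009). *Optimal Transport: Old and New*. Springer.
- H. Whitney (1935). A function not constant on a connected set of critical points. *Duke Math. J.*

## A Proof of Prop. 1

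### A.1 Overview of the proof

Glue couplings to obtain $Y\sim\mu$ and $Y^{(j)}\sim\mu_j$ with $|Y^{(j)}-Y|\le t_j$ for all $j$. Let $Q_j$ be the dyadic cube of side $t_j$ containing $Y^{(j)}$. Let $K$ be the largest $j\le J$ for which $Q_0,\dots,Q_j$ are all dense, and let $a$ be the law of $Q_K$. By (A) and $\delta_j\le t_j^q$,
$$\Pr(K<j)\le\sum_{i\le j}2\delta_i^2t_i^{-q}\le4\delta_j^2t_j^{-q}\le4\delta_j.\tag{4}$$

**Lemma 2 (Feasibility).** The program (3) has a solution with $\nu=a$.

**Lemma 3 (From flows to transport).** Let $\nu$ be a probability vector on the dense cubes. Suppose $\nu-a=\sum_j\partial E_j$ for flows $E_j$ on $G_j$ with $|E_j(e)|\le20\Lambda\min\{m_e,\delta_j\}$. Then $W_p(\nu,\mu)\le C_{p,q}\Lambda\varepsilon$.

Two solutions of (3) differ on each edge by at most $\min\{4\Lambda m_e,20\delta_j\}$. The two lemmas therefore imply Prop. 1.

### A.2 Proof of Lemma 1: Linear routing

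Fix a root in each component. For a spanning forest $T$, let column $v$ of $R_T$ be the unit flow along $T$ from the root of $v$'s component to $v$. Then $R_T\partial$ maps the unit flow on an edge $e'$ to the unit flow along the path $T[e']$ that joins its endpoints. Hence $\partial R_T\partial=\partial$. If $|F|\le m$, then
$$|(R_T\partial F)(e)|\le L_T(e):=\sum_{e':\,e\in T[e']}m_{e'}.$$

Elkin et al. (2008) prove that every connected $N$-vertex multigraph with positive edge lengths has a spanning tree of average stretch $O(\log^2N\log\log N)$. The stretch of $e'$ is the length of $T[e']$ divided by the length of $e'$.

Take a positive rational probability vector $(\lambda_e)$. Give edge $e$ length $\lambda_e/m_e$ and multiplicity proportional to $\lambda_e$. Applying the theorem in each component gives a forest with
$$\sum_e\lambda_e\frac{L_T(e)}{m_e}=\sum_{e'}m_{e'}\operatorname{length}(T[e'])=\sum_{e'}\lambda_{e'}\operatorname{stretch}_T(e')\le\Lambda.$$
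There are finitely many forests, so by continuity such a forest exists for every probability vector $\lambda$. The minimax theorem gives a random forest with $\mathbb EL_T(e)\le\Lambda m_e$ for all $e$. Take $R=\mathbb ER_T$. ∎

### A.3 Proof of Lemma 2: Feasibility

Since $|Y^{(j-1)}-Y^{(j)}|\le3t_j$, the formula
$$\Phi_j(Q,Q')=\Pr(K\ge j,\ Q_{j-1}=Q,\ Q_j=Q')$$
defines a flow on $G_j$. By (A), $0\le\Phi_j(e)\le2m_e$. Telescoping along $Q_0,\dots,Q_K$ gives $a=\mathbf 1_{\rm root}+\sum_j\partial\Phi_j$.

The vector $\partial\Phi_j$ equals $\Pr(K\ge j,Q_j=Q)$ on $V_j$ and $-\Pr(K\ge j,Q_{j-1}=Q)$ on $V_{j-1}$. So (4) gives
$$\|\partial\Phi_j-\sigma_j\|_1\le2\Pr(K<j)\le8\delta_j.$$

Set $F_j=R_j\partial\Phi_j$. Lemma 1 gives $\partial F_j=\partial\Phi_j$ and $|F_j(e)|\le2\Lambda m_e$. The entries of $R_j$ lie in $[-1,1]$, so (B) gives $|F_j(e)-\hat F_j(e)|\le8\delta_j+2\delta_j$. ∎

### A.4 Proof of Lemma 3: From flows to transport

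Constants in this proof depend only on $p$ and $q$. Write $W=W_p(\mu,\nu)$. Let $(U,Z)$ be an optimal coupling, with potentials $f,\psi$ as in (1). For almost every value $(u,z)$ and every $y$,
$$f(y)-f(u)\le|y-z|^p-|u-z|^p\lesssim|y-u|^p+|y-u|\,|u-z|^{p-1}.\tag{5}$$

**Averaging the potential.** For $Q\in V_j$, let $Q^+$ be its closed $t_j$-neighborhood. Then $\mu(Q^+)\ge\mu_j(Q)\ge m(Q)/2>0$. Define
$$g(Q)=\mathbb E[f(U)\mid U\in Q^+]-(2t_j)^p,\qquad\gamma(Q)=\mathbb E\big[|U-Z|^{p-1}\mid U\in Q^+\big],$$
and $\eta(Q)=t_j^p+t_j\gamma(Q)$. Averaging (1) and (5) over $Q^+$ gives
$$\psi(z_Q)\ge g(Q),\qquad f(y)-g(Q)\lesssim\eta(Q)\quad\text{for }y\in Q^+.\tag{6}$$
For an edge $(Q,Q')$ of $G_j$, all points of $Q^+$ and $Q'^+$ are within $9t_j$ of each other. Averaging (5) over both sets, in both orders, gives
$$|g(Q)-g(Q')|\lesssim\eta(Q)+\eta(Q').\tag{7}$$

**Summing over one level.** Let the weights $0\le c(Q)\le2m(Q)$ on $V_j$ have total at most $M$. We claim
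$$\sum_{Q\in V_j}c(Q)\eta(Q)\lesssim t_j^pM+(t_j^pM)^{1/p}\,W^{p-1}.\tag{8}$$
For $p=1$ this holds because $\gamma\equiv1$. For $p>1$, the sets $Q^+$ have bounded overlap, so Jensen's inequality gives
$$\sum_Qc(Q)\gamma(Q)^{p/(p-1)}\le4\sum_Q\mathbb E\big[|U-Z|^p\,\mathbf 1\{U\in Q^+\}\big]\lesssim W^p.$$
Hölder's inequality now yields (8).

**Conclusion.** By duality and (6),
$$W^p=\mathbb Ef(Y)-\sum_Q\nu(Q)\psi(z_Q)\le\mathbb E[f(Y)-g(Q_K)]+\sum_Q(a-\nu)(Q)\,g(Q).$$

Since $Y\in Q_K^+$, the first term is $\lesssim\sum_Qa(Q)\eta(Q)$. We have $a(Q)\le2m(Q)$ by (A). Also $a(V_J)\le1$, and $a(V_j)\le4\delta_{j+1}$ for $j<J$ by (4). By (8), the first term is $\lesssim\varepsilon^p+\varepsilon W^{p-1}$.

For the second term, summation by parts, (7) and the degree bound give
$$\sum_Q(a-\nu)(Q)\,g(Q)\lesssim\Lambda\sum_{j=1}^J\ \sum_{Q\in V_{j-1}\cup V_j}\min\{m(Q),\delta_j\}\,\eta(Q).$$
Apply (8) with $M=t_j^{-q}\delta_j$. Altogether $W^p\lesssim\Lambda(\varepsilon^p+\varepsilon W^{p-1})$. Either $W\le\varepsilon$, or division by $W^{p-1}$ gives $W\lesssim\Lambda\varepsilon$. ∎

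## B Proofs of the upper bounds

Let $k(x)$ count the points within distance $h\le1$ of $x$ among $n'\asymp n$ draws from $P$. The binomial law gives $\mathbb E[1/(k(x)+1)]\le1/(n'P(B(x,h)))$. Partitioning $[0,1]^d$ into cubes of side at most $h$ shows that $\int P(dx)/P(B(x,h))\le\lceil1/h\rceil^d$. Hence
$$\mathbb E\int\frac{P(dx)}{k(x)+1}\lesssim\frac1{nh^d}.\tag{9}$$

### B.1 Upper bound in Thm. 1

Given their number, the pooled responses are i.i.d. from a mixture of laws within $h^\beta$ of $\mu_x$ in $W_p$. The mixture is also within $h^\beta$. By (2), (9) and Jensen's inequality, the risk is $\lesssim h^\beta+(nh^d)^{-1/r}$, with the stated logarithm when $q=2p$. Take $h=n^{-1/(\beta r+d)}$. ∎

### B.2 Proof of Thm. 2

Let $\mu_j$ be the law of $Y$ given $X\in B_j$, which is defined for $P$-almost every $x$. By Assumption 1, $W_\infty(\mu_j,\mu_x)\le t_j$. The tolerances $\delta_j$ are nondecreasing. Also $J\ge0$, because $B_0$ contains the whole cube.

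**The accuracy conditions.** Only levels with $2^{jq}\le\sqrt n$ and $\delta_j\le1$ can be used. At such a level, $k_j\delta_j^2\ge(C_0/2)\log n$. Each event below fails with probability $O(n^{-cC_0})$, for an absolute $c>0$.

Given $k_j$, the pilot responses from $B_j$ are i.i.d. from $\mu_j$. By Chernoff's bounds, a cube with $\mu_j(Q)\ge\delta_j^2/2$ has pilot mass within a factor two of $\mu_j(Q)$. A cube with $\mu_j(Q)<\delta_j^2/2$ has pilot mass below $\delta_j^2$. These statements imply (A).

Next, the main count in $B_j$ is at least $k_j/4$ whenever $\delta_j\le1$. Indeed, if $\mathbb Ek_j<(C_0/4)\log n$, Chernoff's bound gives $\delta_j>1$. Otherwise both counts are within a factor two of their means.

The sets $V_j$ and matrices $R_j$ depend only on the pilot half. Each entry of $R_j(\hat\sigma_j-\sigma_j)$ is the difference of two centered sample means of functions with values in $[-1,1]$, one for each level $i\in\{j-1,j\}$. Condition on the pilot half and on the main count in $B_i$. Hoeffding's inequality then bounds the level-$i$ mean by $\delta_i$. This gives (B).

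There are $O(\sqrt n)$ events in total. For large $C_0$, all of them hold with probability at least $1-1/n$.

**The radius.** Let $e_j=\min\{t_j,(t_j^{p-q}\delta_j)^{1/p}\}$. The minimum is attained by the second entry for $j\le J$, and by the first for $j=J+1$. Thus $\varepsilon\le2\sum_{j\ge1}e_j$, and Prop. 1 gives the bound $\rho(x)$.

**The rate.** Put $\alpha=(\log n)/n$, $D_0=2q+d/\beta$ and $t_*=\alpha^{1/D_0}$. By (9) and Jensen's inequality,
$$\mathbb E\int e_j\,dP\lesssim\min\big\{t_j,\ \alpha^{1/(2p)}\,t_j^{\,1-D_0/(2p)}\big\}.$$
The terms with $t_j\le t_*$ sum to $O(t_*)$. The second entry is monotone in $t_j$, and it equals $t_*$ at $t_*$ and $\alpha^{1/(2p)}$ at $1$. So each of the $O(\log n)$ remaining terms is $\lesssim\alpha^{1/\max\{2p,D_0\}}$. This proves the bound on $\mathbb E\int\rho\,dP$. The failure event adds at most $1/n$ to the risk. ∎

The upper bound in Thm. 3 follows from Thm. 2 when $q<p$. When $q\ge p$, it follows from App. B.1 and $\mathcal H_\infty\subset\mathcal H_p$.

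### B.3 Proof of Cor. 1

We use the method of Lepski (1991). For each positive multiple $b\le1$ of $1/\lceil\log n\rceil$, compute the estimate $\hat\mu_x^b$ and radius $\rho_b(x)$ with $b$ in place of $\beta$. The radii are nonincreasing in $b$. Select the largest $b$ such that $W_p(\hat\mu_x^b,\hat\mu_x^{b'})\le2\rho_{b'}(x)$ for all grid points $b'\le b$.

Let $b_0$ be the largest grid point not exceeding $\beta$. Assumption 1 holds for every exponent up to $b_0$. So all the corresponding radii are valid with probability $1-O((\log n)/n)$. On this event the selected value is at least $b_0$, and the error is at most $3\rho_{b_0}(x)$. Since $\beta-b_0\le1/\log n$, the rates for $b_0$ and $\beta$ differ by a constant factor. ∎

## C Proofs of the lower bounds

Throughout, $P$ is uniform, and distributions on $[0,1]$ are placed on the first coordinate axis of $[0,1]^q$.

When $1/h$ is an integer, partition $[0,1]^d$ into cells $S$ of side $h$. For $x\in S$, set $\chi(x)=\min\{1,4\operatorname{dist}(x,\partial S)/h\}$. This equals one on a *core* of volume $(h/2)^d$. For any bits $\omega_S\in\{0,1\}$, the function $u(x)=\omega_S\chi(x)$ satisfies
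$$|u(x)-u(x')|\le\min\{1,4|x-x'|/h\}\le4h^{-\beta}|x-x'|^\beta.\tag{10}$$

### C.1 A reduction to paths of distributions

**Lemma 4 (Hidden paths).** Fix $C_1\ge1$ and $s\in\{p,\infty\}$. Suppose $(\nu_u)_{u\in[0,1]}$ satisfies
$$W_s(\nu_u,\nu_{u'})\le C_1w|u-u'|,\qquad W_p(\nu_0,\nu_1)\ge w/C_1,\qquad\mathrm{KL}(\nu_u\|\nu_0)\le C_1\theta^2.$$
If $w$ and $nw^{d/\beta}\theta^2$ are below a small constant, then $\mathcal R_n(\mathcal H_s)\gtrsim w$. The constants may depend on $C_1$.

*Proof.* This is Assouad's argument. Choose $h$ with $4C_1w\le h^\beta\lesssim w$, and let $\mu_x=\nu_{u(x)}$. By (10), these models lie in $\mathcal H_s$.

Two models that differ in one bit have sample divergence at most $nh^dC_1\theta^2\le1/2$, and hence total variation at most $1/2$. For any estimate, the two losses integrated over the corresponding core sum to at least $(h/2)^dw/C_1$. So the average of the two expected losses there is $\gtrsim h^dw$. Average over the bits and sum over the cells. ∎

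For $0<M\le1/2$ and $0\le\theta\le1/8$, let $\lambda_{M,\theta}$ have density $M$ on $(0,1)$, an atom of mass $\frac{1-M}2-\theta$ at $0$, and an atom of mass $\frac{1-M}2+\theta$ at $1$. The chi-square bound gives
$$\mathrm{KL}(\lambda_{M,\theta}\|\lambda_{M,0})\le8\theta^2.$$
The quantile function is $\tau\mapsto(\tau+\theta-\frac{1-M}2)/M$, clipped to $[0,1]$. The difference of the quantile functions at $\theta$ and $\theta'$ therefore has three properties:

- its supremum norm is at most $|\theta-\theta'|/M$;
- its $L^1$ norm equals $|\theta-\theta'|$;
- its support has length at most $M+|\theta-\theta'|$.

### C.2 A thin bridge: the exponent $2p+d/\beta$ over $\mathcal H_p$

Take $\theta=w^p$ and $\nu_u=\lambda_{\theta,u\theta}$. The first two properties give
$$W_p^p(\nu_u,\nu_{u'})\le|u-u'|^{p-1}\cdot\theta|u-u'|=w^p|u-u'|^p.$$
The last two, with Hölder's inequality, give $W_p(\nu_0,\nu_1)\ge\theta/(2\theta)^{1-1/p}\ge w/2$. Lemma 4 applies with $w\asymp n^{-1/(2p+d/\beta)}$.

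### C.3 A long curve: the exponent $2\min(p,q)+d/\beta$ over $\mathcal H_\infty$

Let $\kappa=\min(p,q)$. If $\kappa=1$, apply Lemma 4 to $\nu_u=\lambda_{1/2,uw}$ with $\theta=w\asymp n^{-1/(2+d/\beta)}$. For $\kappa>1$ we bend this path.

**Lemma 5 (A curve without shortcuts).** Let $1<\kappa\le q$ and let $I\ge1$ be an integer. Put
$$N=2^{qI},\qquad A=\sum_{i=1}^I2^{\,i-1-iq/\kappa},\qquad w=N^{-1/\kappa}/A.$$
There are an $O(Nw)$-Lipschitz curve $\Gamma:[0,1]\to[0,1]^q$ and an increasing function $H$, with $H(0)=0$ and $H(1)=1$, such that
$$|H(\tau)-H(\tau')|\le C_2\big(A^\kappa|\Gamma(\tau)-\Gamma(\tau')|^\kappa+1/N\big).\tag{11}$$
The constants depend only on $q$ and $\kappa$.

*Proof.* The discrete Hilbert curve (Butz, 1971) orders $\{0,\dots,2^I-1\}^q$ with two properties. Consecutive points differ by one in a single coordinate, and each dyadic subcube is visited in one uninterrupted run.

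We stretch each axis. Say that two consecutive integers have *level* $i$ if they are first separated when $\{0,\dots,2^I-1\}$ is cut into $2^i$ dyadic intervals. Place them at distance $g_i=2^{-iq/\kappa}/A$. There are $2^{i-1}$ pairs of level $i$, so the stretched axis has length one.

Join the stretched grid points in Hilbert order, and let $\Gamma$ traverse this polygon at constant speed. A step of level $i$ leaves one of the $2^{qi}$ dyadic subcubes of that level for good. So the length is at most $\sum_i2^{qi}g_i\lesssim Nw$, where we used $\kappa>1$. Let $H$ increase linearly by $1/(N-1)$ along each step.

We claim that, for $0\le i<I$,
$$|\Gamma(\tau)-\Gamma(\tau')|<g_{i+1}\quad\Longrightarrow\quad|H(\tau)-H(\tau')|\lesssim2^{-qi}.\tag{12}$$
The convex hulls of the $2^i$ stretched dyadic intervals form closed *blocks*, separated by open *gaps*. Every block and gap has length at least $g_{i+1}$. So in each coordinate, the two points lie in the same piece or in adjacent pieces.

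Steps are parallel to an axis, so each point has at most one coordinate in a gap. If it has one, the two ends of its step lie in the two blocks adjacent to that gap. Move the point to the end whose block contains the other point's coordinate. If both points lie in the same gap in the same coordinate, move both to the left end. A point with no coordinate in a gap can be moved to an end of its step without changing blocks.

The two resulting grid points lie in one dyadic subcube of level $i$. Their Hilbert indices thus differ by less than $N2^{-qi}$. Each move changed $H$ by at most $1/(N-1)$, which proves (12).

To get (11), take the largest $i$ for which the hypothesis of (12) holds. If $i=I-1$, then $2^{-qi}=2^q/N$. If $i<I-1$, the distance is at least $g_{i+2}$, and $2^{-qi}=2^{2q}(Ag_{i+2})^\kappa$. If there is no such $i$, the distance is at least $g_1$, and $(Ag_1)^\kappa=2^{-q}$ makes (11) immediate. ∎

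Set $\theta=2C_2/N$, which is at most $1/8$ for large $N$. Let $\nu_u$ be the image of $\lambda_{1/2,u\theta}$ under $\Gamma$. Then
$$W_\infty(\nu_u,\nu_{u'})\lesssim Nw\,\theta\,|u-u'|\lesssim w|u-u'|,\qquad\mathrm{KL}(\nu_u\|\nu_0)\le8\theta^2.$$

Every coupling of $\nu_1$ and $\nu_0$ can be written as $(\Gamma(T_1),\Gamma(T_0))$, with $T_1\sim\lambda_{1/2,\theta}$ and $T_0\sim\lambda_{1/2,0}$. These two laws differ by moving mass $\theta$ from $0$ to $1$. So (11) gives
$$\frac{2C_2}N=\mathbb E[H(T_1)-H(T_0)]\le C_2A^\kappa\,\mathbb E|\Gamma(T_1)-\Gamma(T_0)|^\kappa+\frac{C_2}N.$$
Hence $W_p(\nu_0,\nu_1)\ge W_\kappa(\nu_0,\nu_1)\ge w$.

Choose $I$ so that $N^{-1/\kappa}\asymp n^{-1/(2\kappa+d/\beta)}$, with a small enough constant. Since $A\gtrsim1$, Lemma 4 applies and yields
$$\mathcal R_n(\mathcal H_\infty)\gtrsim n^{-1/(2\kappa+d/\beta)}/A.$$
Here $A\asymp1$ if $\kappa<q$, and $A=I/2\lesssim\log n$ if $\kappa=q$.

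### C.4 The exponents $q+d/\beta$ and $2p$ over $\mathcal H_\infty$

These two constructions are standard. For the first, take $1/w$ and $1/h$ to be integers such that
$$w\asymp n^{-1/(q+d/\beta)},\qquad w\le h^\beta\lesssim w,\qquad nh^dw^q\le1/2.$$
Let $\xi$ be uniform on the grid $\{0,w,\dots,1-w\}^q$, and draw independent fair bits $\omega_{S,z}$ for all cells $S$ and grid points $z$. For $X\in S$, set
$$Y=\xi+\tfrac w4\,\omega_{S,\xi}\,\chi(X)\,(1,0,\dots,0).$$
By (10), this model is in $\mathcal H_\infty$.

Each pair $(S,z)$ is missed by the sample with probability at least $1/2$. Let $\omega'$ be obtained by flipping all the missed bits. The data have the same joint law with $\omega'$ as with $\omega$. So the Bayes risk is at least half the expected integrated distance between the two models. On the core of $S$, each flipped atom is at distance at least $w/4$ from the other model's support. Hence $\mathcal R_n(\mathcal H_\infty)\gtrsim w$.

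For the second, let $\mu_x$ be Bernoulli with mean $1/2$ for all $x$, or with mean $1/2+1/(4\sqrt n)$ for all $x$. The sample divergence is at most $1/4$, and the $W_p$ distance is $(4\sqrt n)^{-1/p}$. The two-point argument gives $\mathcal R_n(\mathcal H_\infty)\gtrsim n^{-1/(2p)}$.

Apps. C.2 and C.4 prove the lower bound in Thm. 1. Apps. C.3 and C.4 prove the lower bound in Thm. 3. Every model in Apps. C.3 and C.4 is a generator that is Hölder for each $\xi$; in App. C.3, $\xi$ is the quantile level. ∎

### C.5 Proof of Prop. 2

Let $\mu_x$ be a fair Bernoulli law for all $x$. The error is $|\mathrm{Bin}(k,1/2)/k-1/2|^{1/p}$, whose mean is $\gtrsim k^{-1/(2p)}$. This also settles the case of bounded $k$.

For large $k$, put $h=(k/n)^{1/d}/4$ and let $Y=g(X)$, where $g(x)=h^{\beta-1}\operatorname{dist}(x_1,h\mathbb Z)$. This model is in $\mathcal H_\infty$. The ball $B(x,h)$ has probability at most $k/(2n)$. It contains a full period of $g$, and therefore a set of probability at least $h^d/2$ on which $|g-g(x)|\ge h^\beta/8$.

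By Chernoff's bounds, with probability at least $1/2$ the ball holds at most $k$ covariates and this set holds $\gtrsim k$ of them. All of them are then among the $k$ nearest, so the risk is $\gtrsim(k/n)^{\beta/d}$. Finally,
$$\max\{k^{-1/(2p)},\ (k/n)^{\beta/d}\}\ge n^{-1/(2p+d/\beta)}.\qquad∎$$
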